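# Retrodiction without a prior: how large must the reversed system be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parzygnat and Buscemi showed that a prior makes time reversal possible for all quantum channels. We ask whether a larger, but still finite-dimensional, reversed system can replace the prior. For functors it cannot: every contravariant functor from finite-dimensional quantum channels to themselves ignores the channel. We therefore ask only for the adjointness identity that defines the Petz map, with respect to an arbitrary nontrivial bilinear pairing that involves no prior. This identity can hold exactly for all channels on a system if and only if the system is classical or a single qubit. For the qubit, six levels suffice. For a $d$-level system with fixed $d\ge4$, the smallest reversed system with uniform error $\varepsilon\to0$ has between $\varepsilon^{-(\lfloor d/2\rfloor^2-1)+o(1)}$ and $O(\varepsilon^{-\lfloor d^2/4\rfloor})$ levels. The two exponents differ by one when $d$ is even. With a prior, $d$ levels suffice and there is no error. None of our lower bounds assumes that the reverse depends linearly or continuously on the channel.

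## 1. Priors versus larger systems

A noisy process can always be run backwards on paper, since the Heisenberg picture carries observables from the output to the input. Running it backwards with a physical device is harder, because the adjoint of a channel is a channel only in the unital case.

Parzygnat and Buscemi [1] removed this obstacle by attaching a faithful prior $\alpha$ to each channel $\mathcal E$. They showed that the Petz recovery map $\mathscr R^{\mathrm P}_{\alpha,\mathcal E}$ satisfies a list of axioms for retrodiction, including normalization, compositionality and involutivity. It is now known to be the only assignment that does so [2, 3]. The prior enters through a pairing. When $\mathcal E(\alpha)$ is faithful, the Petz map is determined by [1, Appendix A]

$$
\big\langle \mathscr R^{\mathrm P}_{\alpha,\mathcal E}(\omega),\rho\big\rangle_{\alpha}=\big\langle\omega,\mathcal E(\rho)\big\rangle_{\mathcal E(\alpha)},\qquad \langle\omega,\rho\rangle_\alpha:=\operatorname{tr}\big(\omega\,\alpha^{-1/2}\rho\,\alpha^{-1/2}\big).\tag{1}
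$$

For classical systems, (1) is Bayes' rule.

The evidence that the prior is needed comes from no-go theorems with extra hypotheses. Those of [5, 6] assume that the reversal is linear in the channel. That of [4] assumes that it respects circuit diagrams, so that the trivial system is its own reverse. This leaves three questions about how far the result of [1] can be improved.

- Can the prior be dropped if the reversal is nonlinear and acts on a different system?
- If the axioms cannot be kept, can the identity (1) be kept?
- If (1) can be kept only approximately, how large must the reversed system be?

The last two questions have substance, because classical probability does manage without a prior. One lets the reversed process act on *sets* of outcomes, sending each set to a random set of inputs that lead to it. This is an instance of Markov duality [7, 8]. Accordingly, a *dual* of a system $\mathcal A$ will consist of the following data.

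1. A finite-dimensional reversed system $\hat{\mathcal A}$.
2. One bilinear pairing $\langle\omega,\rho\rangle$ between states of $\hat{\mathcal A}$ and states of $\mathcal A$.
3. For each channel $\mathcal E$ on $\mathcal A$, a channel $\mathscr R_{\mathcal E}$ on $\hat{\mathcal A}$ such that $\langle\mathscr R_{\mathcal E}(\omega),\rho\rangle$ is always within $\varepsilon$ of $\langle\omega,\mathcal E(\rho)\rangle$.

We comment on each item in turn.

1. The reversed system may be classical, quantum or hybrid.
2. The pairing need not be positive or non-degenerate. It must only depend on $\rho$, and its largest variation in $\rho$ sets the unit for $\varepsilon$. The absence of a prior means that the same pairing is used before and after every channel.
3. The assignment $\mathcal E\mapsto\mathscr R_{\mathcal E}$ is an arbitrary function.

Theorem 2.1 answers the first question negatively. Theorem 4.2 answers the second: exact duals exist for classical systems and for one qubit, and for no other system. Our main result, Theorem 5.1, answers the third for $d\ge4$, up to a lower-order term in the exponent. In particular, when $\varepsilon\le d^{-C}$ for an absolute constant $C$, the cost of reversing a $d$-level system without a prior is $\Theta(d^2\log(1/\varepsilon))$ qubits. The upper bound simply stores a classical description of an observable. Thus a quantum device can save little over doing the calculation on paper.

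Dualities for particular quantum models have been constructed before, for example in [9]. Here one pairing must serve all channels. Our bound resembles the cost of programming a unitary [10, 11], and there are also recent limits on implementing the Petz map of an unknown channel [12, 13]. In those problems, a fixed device must handle a channel that it does not know in advance. In ours, $\mathscr R_{\mathcal E}$ is designed with full knowledge of $\mathcal E$, and unitary channels alone would need no enlargement at all.

## 2. Retrodiction as a functor on channels alone

Systems are finite-dimensional $C^*$-algebras, and channels are completely positive trace-preserving maps. They form a category $\mathbf{CPTP}$. The **size** of $\bigoplus_i\mathbb M_{n_i}$ is $D=\sum_i n_i$. We view this algebra inside $\mathbb M_D$, and extend a channel on it to $\mathbb M_D$ by first deleting the off-diagonal blocks. We write $\mathcal E^*$ for the Hilbert–Schmidt adjoint, and $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms. Logarithms are in base 2.

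A functor $\mathscr R:\mathbf{CPTP}\to\mathbf{CPTP}^{\mathrm{op}}$ assigns a system $\hat{\mathcal A}$ to each $\mathcal A$ and a channel $\mathscr R_{\mathcal E}:\hat{\mathcal B}\to\hat{\mathcal A}$ to each $\mathcal E:\mathcal A\to\mathcal B$, subject to

$$\mathscr R_{\mathrm{id}}=\mathrm{id},\qquad \mathscr R_{\mathcal F\circ\mathcal E}=\mathscr R_{\mathcal E}\circ\mathscr R_{\mathcal F}.$$

These are the normalization and compositionality axioms of [1], with no prior and no restriction on objects.

**Theorem 2.1.** *Every functor $\mathscr R:\mathbf{CPTP}\to\mathbf{CPTP}^{\mathrm{op}}$ satisfies $\mathscr R_{\mathcal E}=\mathscr R_{\mathcal E'}$ whenever $\mathcal E$ and $\mathcal E'$ have the same source and target.*

*Proof.* We use the no-programming argument of Nielsen and Chuang [10]. Let $\mathcal A=\mathbb M_m$ and put $\Theta_U=\mathscr R_{\mathrm{Ad}_U}$ for $U\in\mathrm U(m)$. Each $\Theta_U$ has a channel inverse, so it is a $*$-automorphism of $\hat{\mathcal A}$ [1, Lemma 5.3]. Every unitary has roots of all orders, so $\mathrm U(m)$ has no nontrivial finite quotient. Hence $\Theta_U$ preserves each block of $\hat{\mathcal A}$. Fix a block and write $\Theta_U=\mathrm{Ad}_{V_U}$ on it.

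Let $\nabla_U:\mathcal A\oplus\mathcal A\to\mathcal A$ be the channel $(x,y)\mapsto x+UyU^\dagger$, and let $\iota_1,\iota_2:\mathcal A\to\mathcal A\oplus\mathcal A$ be the inclusions. Functoriality gives

$$\mathscr R_{\iota_1}\circ\mathscr R_{\nabla_U}=\mathrm{id},\qquad \mathscr R_{\iota_2}\circ\mathscr R_{\nabla_U}=\Theta_U .$$

Let $c_{U,i}$ be Kraus operators of $\mathscr R_{\nabla_U}$ restricted to the chosen block, and let $a_l$ and $b_l$ be Kraus operators of $\mathscr R_{\iota_1}$ and $\mathscr R_{\iota_2}$. If $W$ is the isometric inclusion of the block, then $a_lc_{U,i}\in\mathbb CW$ and $b_lc_{U,i}\in\mathbb CWV_U$. Inserting $\sum_la_l^\dagger a_l=1=\sum_lb_l^\dagger b_l$ yields

$$c_{U,i}^\dagger c_{U',i'}\in\mathbb C1\cap\mathbb C\,V_U^\dagger V_{U'} .$$

If $\Theta_U\ne\Theta_{U'}$ on the block, this intersection is zero, so the two families of Kraus operators have orthogonal ranges. In finite dimensions, only finitely many automorphisms of the block can therefore occur. They form a finite quotient of $\mathrm U(m)$, so $\Theta_U=\mathrm{id}$.

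By Stinespring's theorem with a common environment, any $\mathcal E,\mathcal E'$ with the same source and target can be written as $\mathcal G\circ\mathcal H$ and $\mathcal G\circ\mathrm{Ad}_U\circ\mathcal H$. Both reverses equal $\mathscr R_{\mathcal H}\circ\mathscr R_{\mathcal G}$. ∎

Finite dimension is essential here. Letting $\mathcal E^*$ act on the infinite classical system whose points are the effects $0\le e\le1$ gives a functor that distinguishes all channels.

## 3. Retrodiction as a duality

We now keep (1) in place of the axioms. From here on, $\dim\mathcal A\ge2$.

**Definition 3.1.** A **dual of $\mathcal A$ with error $\varepsilon\ge0$** consists of a system $\hat{\mathcal A}$, a Hermiticity-preserving linear map $J:\mathcal A\to\hat{\mathcal A}$, and a channel $\mathscr R_{\mathcal E}$ on $\hat{\mathcal A}$ for each channel $\mathcal E$ on $\mathcal A$. The pairing $\langle\omega,\rho\rangle:=\operatorname{tr}(\omega J(\rho))$ must satisfy

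$$\max_{\omega,\rho,\rho'}\ \langle\omega,\rho-\rho'\rangle=1\tag{2}$$

and, for every $\mathcal E$,

$$\max_{\omega,\rho}\ \big|\langle\mathscr R_{\mathcal E}(\omega),\rho\rangle-\langle\omega,\mathcal E(\rho)\rangle\big|\le\varepsilon,\tag{3}$$

where the maxima are over states. The dual is **exact** if $\varepsilon=0$. We write $D_\varepsilon(\mathcal A)$ for the least size of $\hat{\mathcal A}$ in a dual with error $\varepsilon$.

Any pairing that depends on $\rho$ can be rescaled to satisfy (2). Compositionality survives as far as the pairing can see, since (3) implies

$$\big|\langle\mathscr R_{\mathcal E_1}\cdots\mathscr R_{\mathcal E_T}(\omega),\rho\rangle-\langle\omega,\mathcal E_T\cdots\mathcal E_1(\rho)\rangle\big|\le T\varepsilon .$$

Splitting a Hermitian $x$ into its positive and negative parts turns (2) and (3) into

$$\|J(x)\|\le\tfrac12\|x\|_1\ \text{ if }\operatorname{tr}x=0,\qquad \big\|\mathscr R_{\mathcal E}^*(J(x))-J(\mathcal E(x))\big\|\le\varepsilon\|x\|_1.\tag{4}$$

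In lower bounds we may assume $\hat{\mathcal A}=\mathbb M_D$, by extending the channels as in Section 2.

**Example 3.2.** The following standard construction (see [8]) gives an exact dual of $\mathbb C^X$ of size $2^{|X|}$. The points of the reversed system are the subsets $S\subseteq X$, and $\langle\delta_S,\delta_x\rangle$ is $1$ if $x\in S$ and $0$ otherwise. Given $\mathcal E$, draw a random function $f:X\to X$ such that $f(x)$ has law $\mathcal E(\delta_x)$. Let $\mathscr R_{\mathcal E}(\delta_S)$ be the law of $f^{-1}(S)$. Both terms in (3) then equal the probability that $f(x)\in S$.

## 4. Exact duals

The classical construction uses one point for each projection. A qubit has infinitely many projections, but it still has a finite exact dual.

**Proposition 4.1.** *The qubit $\mathbb M_2$ has an exact dual with $\hat{\mathcal A}=\mathbb M_4\oplus\mathbb C\oplus\mathbb C$.*

We need two known facts. The first is the S-lemma [14]: if $q_1,q_2$ are real quadratic forms, $q_1$ is positive somewhere, and $q_2\ge0$ wherever $q_1\ge0$, then $q_2\ge\lambda q_1$ for some $\lambda\ge0$.

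The second is the homogeneity of spin systems [15]. Let $\gamma_0,\dots,\gamma_3\in\mathbb M_4$ be anticommuting Hermitian unitaries, and put $\gamma(v)=\sum_av_a\gamma_a$, so that $\|\gamma(v)\|=|v|$. Every orthogonal transformation of $v\in\mathbb R^4$ is implemented by a unitary conjugation. Every contraction $S$ of $\mathbb R^4$ is an average of orthogonal matrices. Hence some channel has an adjoint sending $\gamma(v)$ to $\gamma(Sv)$.

*Proof of Proposition 4.1.* Let $\rho_r$ be the state with Bloch vector $r$, and define

$$J(\rho_r)=\tfrac12\gamma(2,r)\oplus2\oplus(-2).$$

Then $\|J(\rho_r-\rho_{r'})\|=|r-r'|/2$, so (2) holds.

A channel $\mathcal E$ acts by an affine map $r\mapsto Mr+b$ that preserves the unit ball. Thus $t^2\ge|r|^2$ implies $t^2\ge|Mr+tb|^2$. The S-lemma gives $\lambda\ge0$ with

$$|Mr+tb|^2\le\lambda|r|^2+(1-\lambda)t^2\qquad\text{for all }(t,r)\in\mathbb R\times\mathbb R^3 .$$

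Taking $r=0$ shows that $\lambda\le1$. Put $p=(1-\lambda)/2$ and $T(s,r)=(\lambda s,\,Mr+sb/2)$. Then

$$|T(s,r)|^2\le\Big(\lambda^2+\frac{1-\lambda}4\Big)s^2+\lambda|r|^2\le\Big(\frac{1+\lambda}2\Big)^2\big(s^2+|r|^2\big),$$

so $T/(1-p)$ is a contraction.

Let $\mathscr R_{\mathcal E}$ fix the two classical points and act on $\mathbb M_4$ as follows. With probability $p$, it measures $\gamma_0$ and moves to the classical point where $J$ has the sign of the outcome. With probability $1-p$, it applies the channel associated with $T/(1-p)$. The $\mathbb M_4$ component of $\mathscr R_{\mathcal E}^*(J(\rho_r))$ is

$$2p\gamma_0+\tfrac12\gamma\big(T(2,r)\big)=\tfrac12\gamma(4p+2\lambda,\,Mr+b)=\tfrac12\gamma(2,\,Mr+b).$$

The other two components are unchanged. Hence $\mathscr R_{\mathcal E}^*\circ J=J\circ\mathcal E$. ∎

There are no further examples.

**Theorem 4.2.** *A system has an exact dual if and only if it is commutative or isomorphic to $\mathbb M_2$.*

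*Proof.* Sufficiency is Example 3.2 and Proposition 4.1. Necessity is proved in Appendix A. ∎

## 5. Approximate duals

**Theorem 5.1.** *Let $d\ge2$, $0<\varepsilon<1$ and $\ell=\log(1/\varepsilon)$. Then*

$$D_\varepsilon(\mathbb M_d)\le(d+1)\,(54/\varepsilon)^{\lfloor d^2/4\rfloor},$$

*and a commutative reversed system achieves this bound. If $d\ge4$, then*

$$\log D_\varepsilon(\mathbb M_d)\ \ge\ \big(\lfloor d/2\rfloor^2-1\big)\big(\ell-10\sqrt\ell-12\log d-22\big).$$

*Proof of the upper bound.* We use a standard net of projections (cf. [16]). Fix a projection $p_0$ of rank $m$. By the cosine–sine decomposition, every projection of that rank is $e^ap_0e^{-a}$ for some anti-Hermitian $a$ that is off-diagonal with respect to $p_0$ and has $\|a\|\le\pi/2$. This parametrization is 2-Lipschitz, and $a$ lies in a real space of dimension $2m(d-m)$. Comparing volumes gives a $\sqrt\varepsilon$-net in operator norm with at most

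$$(1+2\pi/\sqrt\varepsilon)^{2m(d-m)}\le(54/\varepsilon)^{\lfloor d^2/4\rfloor}$$

projections. Let $N$ be the union of these nets for $0\le m\le d$.

Given a Hermitian $x$, let $p$ be the support of its positive part $x_+$, and choose $q\in N$ with $\|p-q\|\le\sqrt\varepsilon$. Every effect $e$ satisfies

$$\operatorname{tr}(xe)-\operatorname{tr}(xq)\le\operatorname{tr}x_+-\operatorname{tr}(xq)=\operatorname{tr}\big(|x|(p-q)^2\big)\le\varepsilon\|x\|_1 .$$

By the separation theorem, every effect lies within $\varepsilon$ of the convex hull of $N$ in operator norm. Take $\hat{\mathcal A}=\mathbb C^N$ and $\langle\delta_q,\rho\rangle=\operatorname{tr}(q\rho)$. Let $\mathscr R_{\mathcal E}(\delta_q)$ be a distribution on $N$ whose mean is within $\varepsilon$ of $\mathcal E^*(q)$. Then (2) and (3) hold. ∎

**Remark 5.2.** Among commutative reversed systems, the exponent $\lfloor d^2/4\rfloor$ is optimal for every $d\ge2$. Each point $i$ defines a matrix $X_i$ by $\langle\delta_i,\rho\rangle=\operatorname{tr}(X_i\rho)$, and $0\le X_i\le1$ after adding a scalar. Let $p$ be a projection of rank $k=\lfloor d/2\rfloor$. Apply (3) to the channel that measures $p$ and prepares the two states attaining (2). Some $i$ then satisfies

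$$\operatorname{tr}\Big[X_i\Big(\frac pk-\frac{1-p}{d-k}\Big)\Big]\ge1-2\varepsilon,$$

whence $\|X_i-p\|_2^2\le\operatorname{tr}(p(1-X_i))+\operatorname{tr}((1-p)X_i)\le2d\varepsilon$. Thus balls of radius $\sqrt{2d\varepsilon}$ around the $X_i$ cover a manifold of real dimension $2\lfloor d^2/4\rfloor$.

Proposition 4.1 shows that this counting fails for quantum reversed systems. To treat them, we use channels that apply a unitary $U^\dagger$ and then discard everything except one qubit. The reverse of such a channel must reproduce one qubit observable in many places. Starting from a state in which the noise is already as large as possible, it cannot add independent noise to these copies. The copies therefore agree, and this forces the output state to record $U$. The use of a maximizer is a quantitative analogue of the maximal dilations of [17].

For the rest of this section, fix a dual of $\mathbb M_d$ with error $\varepsilon$ and $\hat{\mathcal A}=\mathbb M_D$, where $d\ge4$. Let $k=\lfloor d/2\rfloor$ and identify $\mathbb M_2\otimes\mathbb M_k$ with a corner of $\mathbb M_d$. Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices, and put

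$$Z=\sigma_3\otimes1,\qquad J_U(x)=J(UxU^\dagger)\ \text{ for }U\in\mathrm U(2k),\qquad \|X\|_\omega=\|X\omega^{1/2}\|_2 .$$

**Lemma 5.3.** *Let $4\le\mu\le1/\varepsilon$. There are states $\omega_U$ of $\mathbb M_D$, indexed by $U\in\mathrm U(2k)$, with the following properties.*

*(a) For $a\in\{1,2\}$ and every traceless Hermitian $y\in\mathbb M_k$,*

$$\|J_U(\sigma_a\otimes y)\|_{\omega_U}\le2\sqrt{\mu\varepsilon}\,\|y\|_1 .$$

*(b) For every traceless Hermitian $x\in\mathbb M_{2k}$ commuting with $Z$,*

$$\big\|J_U(x)-\tfrac12\operatorname{tr}(Zx)\,1\big\|_{\omega_U}\le2\sqrt{8/\mu}\,\|x\|_1 .$$

*Proof.* For an isometry $V:\mathbb C^2\to\mathbb C^d$, the matrices $j_a=J(V\sigma_aV^\dagger)$ are Hermitian contractions by (4). Choose $V$ and a state $\omega$ that maximize

$$F(V,\omega)=\operatorname{tr}\big[\omega\,(j_1^2+j_2^2+\mu j_3)\big].$$

The maximum in (2) is attained at orthogonal pure states $\rho,\rho'$, since for a fixed first argument it is the difference of the extreme eigenvalues of a Hermitian matrix. Hence $F(V,\omega)\ge\mu$, and so

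$$\operatorname{tr}(\omega j_3)\ge1-2/\mu.\tag{5}$$

Choose a channel $\mathcal E_U$ on $\mathbb M_d$ that acts on the corner by

$$\mathcal E_U(\rho)=V\operatorname{tr}_{\mathbb C^k}(U^\dagger\rho U)V^\dagger .$$

Let $\omega_U=\mathscr R_{\mathcal E_U}(\omega)$, and let $K_i$ be Kraus operators of $\mathscr R_{\mathcal E_U}$.

(a) For a rank-one projection $p=|\chi\rangle\langle\chi|$ in $\mathbb M_k$, put $j_a^p=J_U(\sigma_a\otimes p)$. These are the matrices associated with the isometry $\xi\mapsto U(\xi\otimes\chi)$. By (4),

$$\|\mathscr R_{\mathcal E_U}^*(j_a^p)-j_a\|\le2\varepsilon\qquad(a=1,2,3).$$

Expanding the squares, and then using the maximality of $F(V,\omega)$, we obtain

$$
\begin{aligned}
\sum_{a=1}^2\sum_i\big\|(j_a^pK_i-K_ij_a)\omega^{1/2}\big\|_2^2
&=\sum_{a=1}^2\Big(\operatorname{tr}[\omega_U(j_a^p)^2]+\operatorname{tr}[\omega j_a^2]-2\operatorname{Re}\operatorname{tr}\big[\omega j_a\mathscr R_{\mathcal E_U}^*(j_a^p)\big]\Big)\\
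&\le\sum_{a=1}^2\Big(\operatorname{tr}[\omega_U(j_a^p)^2]-\operatorname{tr}[\omega j_a^2]\Big)+8\varepsilon\\
&\le\mu\big(\operatorname{tr}[\omega j_3]-\operatorname{tr}[\omega_Uj_3^p]\big)+8\varepsilon\\
&\le(2\mu+8)\varepsilon\le4\mu\varepsilon .
\end{aligned}
$$

The terms $K_ij_a$ do not depend on $p$. The triangle inequality therefore gives $\|j_a^p-j_a^q\|_{\omega_U}\le4\sqrt{\mu\varepsilon}$ for $a=1,2$ and all rank-one projections $p,q$. A traceless Hermitian $y$ is a nonnegative combination of differences $p-q$ with total weight $\|y\|_1/2$. This proves (a).

(b) Put $t(p,q)=|0\rangle\langle0|\otimes p-|1\rangle\langle1|\otimes q$ and $Y=J_U(t(p,q))$. The partial trace of $t(p,q)$ is $\sigma_3$. By (4) and (5), $Y$ is a Hermitian contraction with

$$\operatorname{tr}(\omega_UY)\ge1-2/\mu-2\varepsilon\ge1-4/\mu .$$

Since $(1-Y)^2\le2(1-Y)$, we have $\|Y-1\|_{\omega_U}\le\sqrt{8/\mu}$.

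Write the two diagonal blocks of $x$ spectrally as $\sum_i\lambda_ip_i$ and $-\sum_l\nu_lq_l$. Then $\sum_i\lambda_i=\sum_l\nu_l=s$, where $s=\frac12\operatorname{tr}(Zx)$. For any fixed $p,q$,

$$x=\sum_i\lambda_i\,t(p_i,q)+\sum_l\nu_l\,t(p,q_l)-s\,t(p,q).$$

The coefficients sum to $s$, and their absolute values sum to at most $2\|x\|_1$. This proves (b). ∎

The next lemma says that an estimate of $U$ can be refined by measuring $\omega_U$. Let $n=2(k^2-1)$. Let $x_1,\dots,x_n$ list the matrices $\sigma_a\otimes y$, where $a\in\{1,2\}$ and $y$ runs over a Hilbert–Schmidt orthonormal basis of the traceless Hermitian matrices in $\mathbb M_k$. For $\theta\in\mathbb R^n$, put

$$G(\theta)=\tfrac12Z\sum_i\theta_ix_i,\qquad U(\theta)=e^{G(\theta)} .$$

Each $x_i$ anticommutes with $Z$, so $G(\theta)$ is anti-Hermitian and $U(\theta)$ is unitary.

**Lemma 5.4.** *Let $\theta,\theta'\in[0,r]^n$ and $u=\theta-\theta'$. With $\mu$ and $\omega_U$ as in Lemma 5.3, the observable $O_i(\theta')=-J_{U(\theta')}(x_i)$ satisfies*

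$$\|O_i(\theta')-u_i1\|_{\omega_{U(\theta)}}\le2d\sqrt{\mu\varepsilon}+\Big(2d^2\sqrt{8/\mu}+\tfrac12d^3r\Big)|u|_\infty .\tag{6}$$

*Proof.* The computation is in Appendix B. ∎

We finish with the entropy argument for random access codes [18], applied to the digits of $\theta$.

*Proof of the lower bound in Theorem 5.1.* Set

$$\beta=\lceil\sqrt\ell\,\rceil,\qquad b=2^\beta,\qquad\mu=288\,d^4b^2,\qquad r=\frac1{2d^3b}.$$

Let $L$ be the largest integer such that $b^{L+2}\le(256\,d^6\sqrt\varepsilon)^{-1}$. Then

$$\tfrac12\ell-8-6\log d-3\beta<L\beta\le\tfrac12\ell.\tag{7}$$

If $L\le0$, then (7) shows that the claimed lower bound is negative. So assume $L\ge1$. This implies $\mu\varepsilon\le1$, and both lemmas apply.

Draw independent uniform digits $z_{s,i}\in\{0,\dots,b-1\}$ for $1\le s\le L$ and $1\le i\le n$. Put $\theta_i=r\sum_sb^{-s}z_{s,i}$, and prepare the reversed system in the state $\omega_{U(\theta)}$.

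Fix $(s,i)$. Let $\theta'$ be obtained from $\theta$ by keeping the first $s-1$ digits of each coordinate. Put $u=\theta-\theta'$ and $h=rb^{-s}$. Then

$$\lfloor u_i/h\rfloor=z_{s,i},\qquad|u|_\infty\le bh,\qquad h\ge rb^{-L}\ge128\,d^3b\sqrt\varepsilon .$$

The right side of (6) is thus at most $34\,d^3b\sqrt\varepsilon+h/3+h/4\le h$.

Someone who knows the earlier digits can measure $O_i(\theta')$. The outcome $o$ satisfies $\mathbb E(o-u_i)^2\le h^2$. Hence the integer $\Delta=\lfloor o/h\rfloor-z_{s,i}$ has $\mathbb E|\Delta|\le2$. Gibbs' inequality with the distribution $2^{-|m|}/3$ on $\mathbb Z$ gives $H(\Delta)\le\log3+2<4$.

Order the digits lexicographically. By data processing, the mutual information between $z_{s,i}$ and the reversed system, conditioned on all earlier digits, is at least $\beta-4$. The chain rule and Holevo's bound give

$$\log D\ge nL(\beta-4).$$

By (7), $4L\le2\sqrt\ell$. Using also $\beta\le\sqrt\ell+1$, we find

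$$L(\beta-4)\ge\tfrac12\ell-5\sqrt\ell-6\log d-11 .$$

Multiplying by $n=2(k^2-1)$ completes the proof. ∎

## 6. A summary of reversed systems and their sizes

The prior in [1] cannot be exchanged for a finite enlargement of the system while keeping normalization and compositionality, unless the reversal ignores the channel. If only the identity (1) is kept, the exchange has the costs in Table 1.

| System | With a prior | No prior, exact | No prior, error $\varepsilon\to0$ |
|---|---|---|---|
| $\mathbb C^d$ | $d$ | at most $2^d$ | at most $2^d$ |
| $\mathbb M_2$ | $2$ | at most $6$ | at most $6$ |
| $\mathbb M_3$ | $3$ | impossible | $O(\varepsilon^{-2})$ |
| $\mathbb M_{2k}$, $k\ge2$ | $2k$ | impossible | between $\varepsilon^{-(k^2-1)+o(1)}$ and $O(\varepsilon^{-k^2})$ |
| $\mathbb M_{2k+1}$, $k\ge2$ | $2k+1$ | impossible | between $\varepsilon^{-(k^2-1)+o(1)}$ and $O(\varepsilon^{-k^2-k})$ |

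*Table 1. Size of the reversed system. The second column refers to the Petz map, and the last two to Definition 3.1 with the system fixed.*

We have not determined the exact exponent, and we have no quantitative lower bound for the qutrit.

**Question 6.1.** Is $D_\varepsilon(\mathbb M_d)=\varepsilon^{-\lfloor d^2/4\rfloor+o(1)}$ for all $d\ge4$? Does $D_\varepsilon(\mathbb M_3)$ grow like a power of $1/\varepsilon$?

## Appendix A. No other system has an exact dual

Let $\mathcal A$ be noncommutative and not isomorphic to $\mathbb M_2$. It has either a block of size at least 3, or a block of size 2 and another block. In both cases there are channels $\iota:\mathbb M_2\oplus\mathbb C\to\mathcal A$ and $\pi:\mathcal A\to\mathbb M_2\oplus\mathbb C$ with $\pi\circ\iota=\mathrm{id}$. We identify $\mathbb M_2\oplus\mathbb C$ with its image and extend each of its channels $\mathcal E$ to $\iota\circ\mathcal E\circ\pi$. Suppose that $\mathcal A$ has an exact dual on $\mathbb M_D$.

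Let $\rho_n$, $n\in S^2$, be the pure qubit states, and let $\tau$ be the state of the summand $\mathbb C$. Put

$$j_n=J(\rho_n-\rho_{-n}),\qquad w=J(2\tau-\rho_n-\rho_{-n}).$$

The matrix $j_n$ is linear in $n$, and $w$ does not depend on $n$. By (4), both $j_n$ and $\frac12(j_n+w)=J(\tau-\rho_{-n})$ are contractions. Some channel takes $\rho_n,\rho_{-n}$ to the two states attaining (2), so $j_n$ has the eigenvalue 1.

For $m\in S^2$, let $\mathscr R_m$ be the reverse of the channel that fixes $\mathbb M_2$ and sends $\tau$ to $\rho_m$. Then

$$\mathscr R_m^*(j_n)=j_n\ \text{ for all }n,\qquad\mathscr R_m^*(w)=j_m.\tag{8}$$

Choose Kraus operators $K_{m,1},\dots,K_{m,D^2}$ for $\mathscr R_m$.

**Step 1: a subspace on which the Kraus operators commute with $j_n$.** This is the usual fixed-point argument (cf. [19]). Choose finitely many $m$ whose Kraus operators have the same linear span as all the $K_{m,i}$. Let $\bar{\mathscr R}$ be the average of the corresponding channels, and let $\Pi$ be the Cesàro limit of its powers. Put $\omega=\Pi(1/D)$ and let $H$ be the support of $\omega$.

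Since $\bar{\mathscr R}(\omega)=\omega$, the Kraus operators of $\bar{\mathscr R}$ preserve $H$, and hence so do all the $K_{m,i}$. Every positive fixed point $X$ of $\bar{\mathscr R}$ is supported in $H$, because $X=\Pi(X)\le D\|X\|\omega$. Summing over the Kraus operators of $\bar{\mathscr R}$ and using (8) gives

$$\sum_K\big\|[j_n,K]\,\omega^{1/2}\big\|_2^2=\operatorname{tr}\big[\omega\big(\bar{\mathscr R}^*(j_n^2)-j_n^2\big)\big]=0 .$$

Thus every $[j_n,K_{m,i}]$ vanishes on $H$. It follows that $j_n\omega j_n$ is a fixed point of $\bar{\mathscr R}$, so $j_n$ preserves $H$.

Applying $\Pi$ to a state in which $j_n$ has mean 1 gives such a state supported in $H$. Hence the projection $P_n$ onto $H\cap\ker(j_n-1)$ is nonzero. From now on, $j_n$ and $K_{m,i}$ are regarded as operators on $H$ whenever adjoints or determinants are taken.

**Step 2: an orthogonality relation.** Let $\xi\in H$ satisfy $j_m\xi=\pm\xi$. By (8),

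$$\sum_i\big\langle K_{m,i}\xi,\tfrac12(j_m+w)K_{m,i}\xi\big\rangle=\pm\|\xi\|^2=\pm\sum_i\|K_{m,i}\xi\|^2 .$$

So each $K_{m,i}\xi$ lies in the $\pm1$ eigenspace of the contraction $\frac12(j_m+w)$. By Step 1, it also lies in the $\pm1$ eigenspace of $j_m$. Therefore $wK_{m,i}\xi=\pm K_{m,i}\xi$.

The two eigenspaces of $w$ are orthogonal and do not depend on $m$. For all $m,m'$, the operator $G_{m,m'}=\sum_iK_{m,i}^\dagger K_{m',i}$ on $H$ thus satisfies $P_mG_{m,m'}P_{-m'}=0$. It commutes with every $j_n$, so

$$G_{m,m'}\,P_mP_{-m'}=0.\tag{9}$$

**Step 3: the relation fails for a generic close pair.** Let $\nu\ge1$ be the least rank of the $P_n$. Let $q_n(t)$ be the quotient of $\det(t-j_n)$ on division by $(t-1)^\nu$. Its coefficients are polynomials in $n$. For $n\in S^2$ we have $q_n(j_n)=q_n(1)P_n$, and $q_n(1)\ne0$ when $P_n$ has rank $\nu$.

The polynomial

$$f(m,m')=\operatorname{tr}\big[q_m(j_m)\,q_{-m'}(j_{-m'})\big]$$

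is therefore nonzero at some point $(n,-n)$. Its zero set in the connected analytic manifold $S^2\times S^2$ has measure zero. Choosing points independently at random gives a sequence $m_1,m_2,\dots$ with $P_{m_s}P_{-m_t}\ne0$ for all $s\ne t$.

The tuples of Kraus operators lie in a compact set, so the sequence contains pairs whose tuples are arbitrarily close. For a sufficiently close pair, $G_{m_s,m_t}$ is near the identity and hence invertible. This contradicts (9). ∎

## Appendix B. Refining an estimate of the unitary

We prove Lemma 5.4. We have $\operatorname{tr}(x_ix_j)=2\delta_{ij}$ and $\|x_i\|_1\le2\sqrt k\le d$. Also, $\|G(\theta)\|\le\|G(\theta)\|_2\le k|\theta|_\infty$. With respect to the trace norm, the map $\mathrm{ad}_\theta=[G(\theta),\cdot\,]$ therefore has norm at most $d|\theta|_\infty$, and its exponentials are isometries.

The identity

$$e^{-\mathrm{ad}_\theta}e^{\mathrm{ad}_{\theta'}}=\mathrm{id}-\int_0^1e^{-s\,\mathrm{ad}_\theta}\,\mathrm{ad}_u\,e^{s\,\mathrm{ad}_{\theta'}}\,ds$$

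has an integrand that differs from $\mathrm{ad}_u$ by at most $2s\,d^2r|u|_\infty$. Hence

$$U(\theta)^\dagger U(\theta')\,x_i\,U(\theta')^\dagger U(\theta)=x_i-[G(u),x_i]+v,$$

where $v$ is traceless and Hermitian, and $\|v\|_1\le d^3r|u|_\infty$. Writing $U=U(\theta)$, we obtain

$$O_i(\theta')-u_i1=-J_U(x_i)+\big(J_U([G(u),x_i])-u_i1\big)-J_U(v).$$

We bound the three terms in the seminorm $\|\cdot\|_{\omega_U}$. The first is at most $2d\sqrt{\mu\varepsilon}$ by Lemma 5.3(a). For the second, the matrix

$$[G(u),x_i]=\tfrac12Z\sum_ju_j(x_jx_i+x_ix_j)$$

is traceless and Hermitian, commutes with $Z$, and has trace norm at most $d^2|u|_\infty$. It satisfies $\frac12\operatorname{tr}(Z[G(u),x_i])=u_i$. Lemma 5.3(b) thus bounds the second term by $2d^2\sqrt{8/\mu}\,|u|_\infty$. The third is at most $\frac12d^3r|u|_\infty$ by (4). Adding the three bounds gives (6). ∎
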